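# Learning Near-Rational Attackers in Nested-Logit Security Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Three defender strategies suffice to learn the utilities of a nested-logit attacker, but the known sample bounds hide a factor exponential in the attacker's rationality $\gamma$. We ask how many more strategies it takes to remove this factor. Suppose there are $\eta\ge2$ nests of $n$ targets, and each payoff lies in a known interval of width $\Delta\le 1$. For $3\le k\le n$ and small error tolerances, the optimal exponent with $k$ adaptive strategies is $\gamma\Delta/(k-1)$, against $\gamma\Delta$ for strategies fixed in advance. For $\eta\ge5$ we find two sharp thresholds. The sample complexity is exponential in $\gamma$ for $k<2n$, is $\Theta(\gamma^2/\log^2\gamma)$ for $2n\le k<2n+\frac{2n-1}{\eta-1}$, and is bounded for all larger $k$. Against a plain logit attacker, no fixed number of strategies removes the exponential.

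## 1 Learning Near-Rational Attackers

A defender who wants to learn an attacker's payoffs has two costs. One is the number of attacks she must observe. The other is the number of different strategies she must deploy, each for long enough that the attacker adjusts to it. Methods for perfectly rational attackers [2, 6] use many strategies, because each response names only one best target.

Haghtalab et al. [5] showed that three strategies suffice against a logit attacker with linear utilities. Ling and Oh [7] extended this to the *nested logit* (NL) model, in which similar targets form nests and choices within a nest have a rationality parameter $\gamma\ge1$. Wu et al. [10] treated general Stackelberg games. All three sample bounds are proportional to $1/\rho$, where $\rho$ is the smallest attack probability under the strategies played.

Ling and Oh close by pointing out a tension. A more rational attacker reacts more sharply to coverage, which should make him easier to learn. He also ignores inferior targets, which drives $\rho$ to zero. Their bound leaves the net effect inside $\rho$. We ask what the net effect is, and *how it depends on the number of strategies*.

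To our knowledge this trade-off has not been determined. Wu et al. propose perturbing a strategy whose responses concentrate on one action, and evaluate this experimentally. Exponential dependence on the utility scale has been avoided in logit estimation from chosen subsets [3], and in regret bounds against a quantal follower with a fixed number of actions [12]. In both settings the learner may change its query after every observation. Yu, Ma and Zhao [11] minimize the number of assortments needed to identify nests, a different task. Trade-offs between rounds and samples are familiar from batched bandits [8].

We make two contributions. First, we show that $k$ adaptive strategies replace the worst-case factor $1/\rho$ by its $(k-1)$-th root, and that this is optimal for $k\le n$. Even with three strategies, adaptivity saves a square root. Second, we locate the numbers of strategies at which the dependence on $\gamma$ becomes polynomial and then disappears. The second threshold is exact for every $\eta\ge2$. The first is exact for $\eta\ge5$ and is determined to within two strategies otherwise.

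## 2 Nested logit models

We use the model of [7]; see [9] for background. There are $\eta$ known nests of $n\ge2$ targets each, and $N=\eta n$. Unless stated otherwise, $\eta\ge2$. The nests share a known rationality $\gamma\ge1$. A strategy is a coverage vector $\mathbf x\in[0,1]^N$, and target $t$ has utility $u_t(x_t)=c_t+w_tx_t$. Put
$$V_\tau=\frac1\gamma\log\sum_{t\in\tau}e^{\gamma u_t(x_t)},\qquad V=\log\sum_\tau e^{V_\tau}.\tag{1}$$
The attacker picks nest $\tau$, and target $t\in\tau$, with probabilities
$$D^{\mathbf x}(\tau)=e^{V_\tau-V},\qquad D^{\mathbf x}(t)=D^{\mathbf x}(\tau)\,e^{\gamma(u_t(x_t)-V_\tau)}.\tag{2}$$

Rewards are positive, penalties are negative, and each is known to within a factor of two. Precisely, for some known $0<\Delta\le1$,
$$u_t(0)\in[1,1+\Delta],\qquad u_t(1)\in[-1-\Delta,-1].\tag{3}$$
Writing $\ell(z)=1-(2+\Delta)z$, we have $\ell\le u_t\le\ell+\Delta$ on $[0,1]$. Also $|u_t|\le2$ and $2\le -w_t\le4$.

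A learner, possibly randomized, plays $k$ rounds. In round $s$ she chooses $\mathbf x^s$ and observes $m$ independent attacks. She then outputs linear functions $\hat u_t$. Utilities matter only up to a common constant, so she *succeeds* if for some $c$ we have $|\hat u_t(z)-u_t(z)-c|\le\epsilon$ for all $t$ and all $z\in[0,1]$.

Let $m_k$ be the least $m$ for which some learner succeeds with probability at least $1-\delta$ against every attacker satisfying (3). Let $m_k^{\rm fix}$ be the same quantity when all strategies are chosen before any attack is seen. Throughout, $\epsilon\le\Delta/32$, $\delta\le1/2$, and $C$ denotes an absolute constant.

Our estimators use Berry's inversion [1] of (2):
$$y_t:=u_t(x_t)-V=\Big(1-\frac1\gamma\Big)\log D^{\mathbf x}(\tau)+\frac1\gamma\log D^{\mathbf x}(t).\tag{4}$$
Substituting observed frequencies gives the *reading* $\hat y_t$, which is $-\infty$ if $t$ is never attacked. The *deficit* of $t\in\tau$ is $d_t=\max_{j\in\tau}y_j-y_t$, and $\hat d_t$ is the same expression in the readings. There are two obstacles to using (4). Reading $t$ takes about $e^{\gamma d_t}$ samples, and the unknown $V$ changes from round to round.

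## 3 Learning Attacker Utilities with $k$ Strategies

**Theorem 1.** *Let $k\ge3$ and $\Delta'=\Delta-16\epsilon$.*

*(a) For all $n$,*
$$m_k\le \frac{CN(\gamma+k/\Delta)^6}{\epsilon^{2}}\log\frac{Nk}{\delta}\;\cdot e^{\gamma\Delta/(k-1)}.$$

*(b) If $k\le n$ and $\delta\le1/(4\cdot k!)$, then*
$$m_k\ge \frac{e^{\gamma\Delta'/(k-1)}}{4kn\cdot k!}.$$
*If $k\le n/4$ and $\delta\le1/8$, then $m_k\ge e^{\gamma\Delta'/(4k)}/(8kn)$.*

*(c) If $k<2n$ and $\delta\le1/(4n)$, then*
$$\frac{e^{\gamma\Delta'}}{4kn^2}\le m_k^{\rm fix}\le \frac{CN}{\epsilon^{2}}\log\frac N\delta\;\cdot e^{\gamma\Delta}.$$

The exponents in (a) and the first bound of (b) meet as $\epsilon\to0$. Part (a) also shows that $\lceil\gamma\Delta\rceil+2$ strategies give a bound polynomial in all parameters, however many targets there are.

We now describe the learner for (a). All proofs are in the Appendix.

### 3.1 Within-nest sweep

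The learner repeatedly adds coverage to the attractive targets. She adds enough to expose the next layer of targets, but little enough that the earlier ones remain readable. Set
$$q=\frac{\Delta}{k-1},\qquad h=\frac19\min\{q,1/\gamma\}.$$
Start from $\mathbf x^1=0$ with every target inactive. After round $s<k$, permanently activate every target with $\hat d_t\le q+h$. Then raise the coverage of each active target by
$$b_t^s=\tfrac12(q-\hat d_t)_++h.\tag{5}$$

### 3.2 Across-nest calibration

For any targets $i,j$ active after round $s$, the unknown $V$ cancels in
$$(y_i^{s+1}-y_j^{s+1})-(y_i^s-y_j^s)=w_ib_i^s-w_jb_j^s.\tag{6}$$
Fix $i,j$ in different nests, both activated after round 1. Before the last round, check whether
$$|b_i^{k-2}b_j^{k-1}-b_j^{k-2}b_i^{k-1}|\ge h^2/2.\tag{7}$$
If not, add $h$ to $b_j^{k-1}$. This raises the determinant by at least $h^2$, so (7) then holds.

Using the readings, solve (6) with $s=k-2,k-1$ for $\hat w_i$. Then use (6) with $s=k-1$, and each other target $t$ in place of $j$, to obtain $\hat w_t$. Output
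$$\hat u_t(z)=\hat y_t^k+\hat w_t(z-x_t^k).\tag{8}$$

## 4 Removing the dependence on $\gamma$

Define
$$k^*=\Big\lceil\frac{2N-1}{\eta-1}\Big\rceil=2n+\Big\lceil\frac{2n-1}{\eta-1}\Big\rceil.$$

**Theorem 2.** *Fix $\eta,n,\Delta,\delta$ and $k\ge3$. Fix $\epsilon$ sufficiently small in terms of $\eta,n,k,\Delta$. As $\gamma\to\infty$:*

*(a) If $k<2n$, then $m_k=e^{\Theta(\gamma)}$.*

*(b) If $2n\le k<k^*$, then $m_k=\Omega(\gamma^2/\log^2\gamma)$. If also $\eta\ge5$ or $k\ge2n+2$, then $m_k=\Theta(\gamma^2/\log^2\gamma)$.*

*(c) If $k\ge k^*$, then $m_k\le m_k^{\rm fix}\le CNk^2\epsilon^{-2}\log(Nk/\delta)$. This bound holds for every $\gamma\ge 1$.*

*(d) If $k<k^*$, then $m_k^{\rm fix}=e^{\Theta(\gamma)}$. In the plain logit model, $\eta=1$, we have $m_k=e^{\Omega(\gamma)}$ for every $k$.*

The designs for (b) and (c) use a common operation. To *look at $t$ at coverage $z\le2/3$*, put coverage $z$ on $t$ and coverage 1 on the rest of its nest. Since $u_t(z)\ge\ell(2/3)\ge-1$, target $t$ then has deficit zero. Different nests operate in parallel.

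### 4.1 A bounded number of samples

The condition $k\ge k^*$ is equivalent to $\eta(k-2n)\ge k-1$. We can therefore assign each of the $k-1$ transitions between rounds to a nest, giving at most $k-2n$ to any one nest.

A nest repeats its look across each transition assigned to it, which reveals the change in $V$. Each nest still has room for $2n$ different looks. It uses them to look at each of its targets at coverages $0$ and $1/2$.

### 4.2 A nearly quadratic number of samples

With fewer rounds there is no room for these repeats. Instead, we read two targets of one nest together. Let $h$ now be of order $(\log\gamma)/\gamma$, and call the first target of a nest its *anchor*.

Suppose $t$ has already been looked at with coverage $2/3$. To *tie* $t$, give it coverage $2/3-h$. Give the anchor the coverage in $[1/3,1]$ whose estimated utility is closest to the estimate of $u_t(2/3)$. Cover the rest of the nest fully. The anchor's reading reveals $V$, and the reading of $t$ reveals its slope.

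The design has $2n$ rounds, and each target is given two of them. The *even* schedule uses the pairs $(1,2),(3,4),\dots,(2n-1,2n)$. The *odd* schedule uses $(2,3),\dots,(2n-2,2n-1),(1,2n)$. The anchor takes the first pair. The nests act as follows, where a number denotes a look at that coverage.

| Nest | Schedule | Anchor | Each other target |
|---|---|---|---|
| 1 | even | $0$, then $1/2$ | $2/3$, then tie |
| 2 | odd | $0$, then $1/2$ | $2/3$, then tie |
| 3 | even | $1/8$, then $0$ | $2/3$, then tie |
| 4 | even | $0$, then $h$ | $0$, then $h$ |
| 5 and beyond | odd | $0$, then $h$ | $0$, then $h$ |

If $\eta<5$, insert two extra, unnumbered rounds after round 3. In both, nest 1 repeats its look from round 1. Nest 2 repeats its look from round 2 in the first, and its look from round 3 in the second.

## 5 Example and discussion

Consider five nests of ten targets, with small $\epsilon$ and $\delta$. Polynomial factors and the $O(\epsilon)$ correction to $\Delta$ are omitted from the exponential entries.

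| Strategies $k$ | Adaptive | Fixed in advance |
|---|---|---|
| 3 to 10 | $e^{\gamma\Delta/(k-1)}$ | $e^{\gamma\Delta}$ |
| 11 to 19 | $e^{\Theta(\gamma)}$ | $e^{\gamma\Delta}$ |
| 20 to 24 | $\Theta(\gamma^2/\log^2\gamma)$ | $e^{\Theta(\gamma)}$ |
| 25 or more | $O(1)$ | $O(1)$ |

The thresholds have a simple interpretation. A near-rational attacker ordinarily shows one target per nest. Each target must be seen twice, which takes $2n$ rounds. Such a round gives $\eta-1$ equations for $2N-1$ unknowns, so collecting enough equations takes $k^*$ rounds. In between, the defender must create ties. A tie requires utilities accurate to about $(\log\gamma)/\gamma$, and the choice between nests supplies that accuracy after about $\gamma^2/\log^2\gamma$ samples. The plain logit model has no such second source of information.

Two cases remain open. We do not know the exact exponent for $n<k<2n$. For $\eta\le4$ and $k\in\{2n,2n+1\}$ with $k<k^*$, we do not know whether $m_k$ is polynomial in $\gamma$.

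Our upper bounds assume a known $\gamma$, the payoff ranges (3), and enough resources to play the stated strategies. The lower bounds remain valid when $\gamma$ is unknown, the ranges are enlarged, or resources are limited.

## 6 Appendix

### 6.1 Convergence rates for the estimators

**Lemma 3.** *Let $g\ge0$ and $0<\xi\le1$, and suppose*
$$m\ge C\Big(\frac{\eta}{\xi^2}+\frac{Ne^{\gamma g}}{\min\{1,\gamma\xi\}^2}\Big)\log\frac{Nk}\delta.$$
*With probability at least $1-\delta$, the following holds in every round. If $d_t\le g$, then $|\hat y_t-y_t|\le\xi$ and $|\hat d_t-d_t|\le2\xi$. If $d_t>g$, then $\hat d_t\ge g-2\xi$.*

*Proof.* Condition on the earlier rounds. Every $V_\tau$ is within 2 of $\gamma^{-1}\log n$, so
$$D(\tau)\ge e^{-4}/\eta,\qquad D(t)\ge e^{-4-\gamma d_t}/N.$$
Multiplicative Chernoff bounds give error at most $\xi/2$ in each $\log D(\tau)$. They give error at most $\min\{1,\gamma\xi\}/2$ in $\log D(t)$ whenever $d_t\le g$. By (4), these targets are read within $\xi$.

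If $d_t>g$, the count of $t$ is stochastically dominated by a binomial with success probability $e^{-\gamma g}\max_{j\in\tau}D(j)$. The upper Chernoff bound then gives $\hat y_t\le\max_{j\in\tau}y_j-g+\xi$.

A union bound covers all targets, nests and rounds. The largest reading in each nest is then within $\xi$ of the largest $y_j$, and the claims on $\hat d_t$ follow. □

For the rest of this subsection we work on the event of Lemma 3.

*Proof of Theorem 1(a).* Take $g=q+9h$ and $\xi=\epsilon h^3/21$, so that $2\xi\le h/2$. No coverage exceeds $(k-1)(q/2+h)+h\le2/3$, so the strategies are valid.

We claim that every active target has deficit at most $g$, and that the best utility in each nest falls by at least $q$ per round.

A newly activated target has $d_t\le g$, since otherwise $\hat d_t\ge g-h/2>q+h$. A target left inactive has $d_t>q$, since otherwise $\hat d_t\le q+h/2$.

Let $M$ be the current best utility in the nest. Inactive targets are already below $M-q$. By (5), allowing for the possible extra $h$, the utility of an active target falls by an amount between
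$$(q-\hat d_t)_++2h\quad\text{and}\quad 2(q-\hat d_t)_++8h.$$
Since $|\hat d_t-d_t|\le h/2$, its new utility is at most $M-q$. So the new best utility is at most $M-q$, and the new deficit of an active target is at most
$$d_t+2(q-\hat d_t)_++8h-q.$$
If $\hat d_t\le q$, this is at most $(d_t-\hat d_t)+q+8h\le g$. If $\hat d_t>q$, it is at most $d_t\le g$, because $8h\le q$. The claim follows by induction.

In round $k-1$ the best utility is at most $1+\Delta-(k-2)q=1+q$. A target that is still inactive has coverage zero and utility at least 1. Its deficit is at most $q$, so it is activated. Thus all targets are read within $\xi$ in rounds $k-1$ and $k$. The reference targets $i,j$ are also read within $\xi$ in round $k-2$.

Each left side of (6) that we use has error at most $4\xi$. By (7) and Cramer's rule, $|\hat w_i-w_i|\le16\xi/h^2$. Since $h\le b_t^{k-1}\le1$, we get $|\hat w_t-w_t|\le20\xi/h^3$ for all $t$. Hence (8) is uniformly within $21\xi/h^3=\epsilon$ of $u_t-V(\mathbf x^k)$.

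Finally, $e^{\gamma g}\le e^{1+\gamma q}$ and $1/h\le9(\gamma+k/\Delta)$. Lemma 3 gives the stated bound. □

*Proof of the upper bound in Theorem 1(c).* Play three strategies: no coverage, full coverage on nest 1 only, and full coverage on all nests except nest 1. Coverage is constant within each nest, so all deficits are at most $\Delta$. Take $g=\Delta$ and $\xi=\epsilon/3$.

Each of the last two strategies agrees with the first on some nest, which gives the change in $V$ within $2\xi$. Both endpoints of each $u_t-V(\mathbf x^1)$ are therefore known within $3\xi$. This argument applies to every $k\ge3$ and every $\delta$. □

*Proof of Theorem 2(c).* Use the design of Section 4.1, with $g=0$. Each repeated look gives one change in $V$ within $2\xi$. So $u_t-V(\mathbf x^1)$ is known within $2k\xi$ at coverages $0$ and $1/2$, and hence within $6k\xi$ on $[0,1]$. Take $\xi=\epsilon/(6k)$. □

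*Proof of the upper bound in Theorem 2(b).* Use the design of Section 4.2, with $\xi\le h\le1/8$. In this proof $O(\cdot)$ hides only absolute constants. Write
$$U_t=u_t-V(\mathbf x^1),\qquad v_s=V(\mathbf x^s)-V(\mathbf x^1).$$
A reading in round $s$ estimates $U_t(x_t^s)-v_s$, and $v_1=0$.

**Step 1: before round 4, $v_2$ and $v_3$ are known within $O(h)$.** Suppose $\eta\ge5$. Changing coverage by $h$ changes a utility by at most $4h$. So nest 4 gives $v_2$, and nest 5 gives $v_3-v_2$, each within $4h+2\xi$.

Suppose $\eta<5$. In each extra round, nest 1 reveals that round's value of $V-V(\mathbf x^1)$. Nest 2 then reveals $v_2$ or $v_3$, with error at most $4\xi$.

**Step 2: every tie is readable.** By Step 1, the functions $U$ of the anchors of nests 1, 2 and 3 (where present) are known uniformly within $O(h)$. Let $s\ge4$, and assume $v_1,\dots,v_{s-1}$ are known within $O(h)$. For a target $t$ due to be tied in round $s$, its earlier look gives $U_t(2/3)$ within $O(h)$.

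By (3), $u_t(2/3)\in[-1,0]$. The anchor's utility is nonnegative at $1/3$ and at most $-1$ at 1. An exact match therefore exists in $[1/3,1]$, and the chosen coverage matches within $O(h)$. The other targets of the nest have utility at most $-1\le u_t(2/3-h)$. So both $t$ and the anchor have deficit at most $Kh$, for an absolute constant $K$. Taking $g=Kh$, both are read within $\xi$.

Nest 1 or nest 2 ties in every round $s\ge4$, and its anchor's reading gives $v_s$ within $O(h)$. This estimate uses only that reading and the anchor's function, so errors do not accumulate. The induction continues.

**Step 3: at the end, $v_2$ and $v_3$ are known within $O(\xi)$.** For $\eta<5$ this was shown in Step 1. Let $\eta\ge5$.

Suppose an anchor was looked at with coverages $z_0,z_1$ in rounds $p,p+1$, and has coverage $z$ in round $2n$. Put $\lambda=(z-z_0)/(z_1-z_0)$. By linearity, its three readings give $v_{2n}-(1-\lambda)v_p-\lambda v_{p+1}$. Nests 1, 2 and 3 all tie in round $2n$, so we obtain
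$$v_{2n}-\lambda_1v_2,\qquad v_{2n}-(1-\lambda_2)v_2-\lambda_2v_3,\qquad v_{2n}-\lambda_3v_2$$
within $O(\xi)$. The coefficients are known, with $\lambda_1,\lambda_2\in[2/3,2]$ and $\lambda_3\in[-7,-5/3]$. The first and third expressions determine $v_2$ and $v_{2n}$ within $O(\xi)$. The second then determines $v_3$.

**Step 4: conclusion.** Recompute the anchors of nests 1 and 2, and then every $v_s$, now with error $O(\xi)$. Each $U_t$ is known within $O(\xi)$ at two coverages at least $h$ apart, and hence uniformly within $O(\xi/h)$.

Take $h=(\log\gamma)/(K\gamma)$, and let $\xi$ be a small constant multiple of $\epsilon h$. Then $e^{\gamma g}=\gamma$. For large $\gamma$ we have $h\le1/8$ and $\gamma\xi\ge1$, and Lemma 3 requires only
$$m=O\Big(\Big(\frac{\eta\gamma^2}{\epsilon^2\log^2\gamma}+N\gamma\Big)\log\frac{Nk}\delta\Big).\qquad\square$$

### 6.2 Lower bounds on the exponent

All our lower bounds draw the attacker at random and bound the learner's average success probability.

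In a *modified run*, some targets are deleted for the current round after the strategy is chosen. At least one target remains in each nest, and attacks follow (2) on the remaining targets. Given $g>0$, the run is *faithful* if every deleted target has utility at least $g$ below some remaining target of its nest.

**Lemma 4.** *For every deletion rule,*
$$\Pr[\text{the real run fails}]\ \ge\ \Pr[\text{the modified run is faithful and fails}]-kmn\,e^{-\gamma g}.$$

*Proof.* Let $S_\tau=\sum_{t\in\tau}e^{\gamma u_t(x_t)}$ and $\kappa=ne^{-\gamma g}$. Use primes for quantities after a faithful deletion. Then $S'_\tau\le S_\tau\le(1+\kappa)S'_\tau$. Since
$$D(t)=\frac{e^{\gamma u_t(x_t)}S_\tau^{1/\gamma-1}}{\sum_{\tau'}S_{\tau'}^{1/\gamma}},$$
every remaining target has $D(t)\ge D'(t)/(1+\kappa)$. The total variation distance is therefore at most $\kappa$ per attack. Couple the two runs attack by attack, until the first unfaithful deletion. □

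Let $r=16\epsilon$. Choose at random a target $I$ of nest 1 and offsets $\alpha_j\in[r,\Delta]$ for the targets of nest 1. The *nominal attacker* has utilities $\ell+\alpha_j$ in nest 1 and $\ell$ elsewhere. The *nominal run* is played against him for $k-1$ rounds. In each round it deletes the targets of nest 1 with deficit at least $g$.

**Lemma 5.** *Let $p$ be the probability that $I$ is deleted in every round of the nominal run. Then against some attacker satisfying (3), the learner fails with probability at least $p/2-kmn\,e^{-\gamma g}$.*

*Proof.* Start with the nominal attacker, and replace $u_I$ by a line whose endpoints are independently uniform on $[\ell(0),\ell(0)+r]$ and $[\ell(1),\ell(1)+r]$. In the first $k-1$ rounds, delete according to the nominal deficits. In the last round delete nothing.

As long as $I$ is deleted, this run coincides with the nominal run. It is also faithful, because $u_I\le\ell+r\le\ell+\alpha_I$. Thus with probability $p$ the run is faithful and reaches round $k$ with $u_I$ still uniformly distributed.

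Condition on such a history and on all randomness other than $u_I$, including the uniform variables that generate the attacks. The output is then a function of the single number $u_I(z)$, where $z=x_I^k$. For any $j\ne I$, success implies that $\hat u_I-\hat u_j(0)+u_j(0)$ is uniformly within $2\epsilon$ of $u_I$.

Suppose $z\ge1/2$; the other case is symmetric. The map $(u_I(0),u_I(1))\mapsto(u_I(0),u_I(z))$ has Jacobian at least $1/2$. The second coordinate ranges over an interval of length $r$. Given that coordinate, success confines the first to an interval of length $4\epsilon$. So the successful endpoint pairs have area at most $8\epsilon r=r^2/2$, and the conditional failure probability is at least $1/2$. Apply Lemma 4. □

*Proof of Theorem 1(b), first bound.* Let $g=\Delta'/(k-1)$, and say that a target has *level* $s$ if its offset is $\Delta-(s-1)g$. Assign levels uniformly at random, with $n-k+1$ targets at level 1 and one at each of the levels $2,\dots,k$. Let $I$ be the target at level $k$. Let $L_s$ be the set of targets at level at most $s$.

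Call round $s$ *good* if the least covered target of nest 1 outside $L_{s-1}$ has level $s$, breaking ties by index. In a good round, every target of nest 1 outside $L_s$ has at least as much coverage as that target, and an offset smaller by at least $g$. All of them are deleted. The responses in that round therefore depend on the assignment only through $L_1,\dots,L_s$.

Condition on rounds $1,\dots,s-1$ being good, on their responses, on the learner's coins, and on $L_1,\dots,L_{s-1}$. The remaining levels are still uniformly assigned. So round $s\ge2$ is good with conditional probability $1/(k-s+1)$. Round 1 is good with probability $(n-k+1)/n\ge1/k$. Hence $p\ge1/k!$, and Lemma 5 gives $kmn\,e^{-\gamma g}\ge1/(4\cdot k!)$. □

*Proof of Theorem 1(b), second bound.* Let $g=\Delta'/(4k)$. Take the offsets independent and uniform on $[r,\Delta]$, and take $I$ uniform and independent of them.

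Consider a reference run that always deletes $I$ and applies the nominal rule to the other targets. It does not depend on $\alpha_I$. The nominal run agrees with it until the first round in which $I$ is retained. In that round one of two things happens.

- Target $I$ is the unique best target of its nest. The nominal run is independent of $I$, so over all rounds this has probability at most $(k-1)/n\le1/4$.
- The nominal utility of $I$ lies in $(M-g,M]$, where $M$ is the best remaining utility of nest 1 in the reference run. Over all rounds this has probability at most $(k-1)g/\Delta'\le1/4$.

Thus $p\ge1/2$, and Lemma 5 gives $kmn\,e^{-\gamma g}\ge1/8$. □

*Proof of the lower bound in Theorem 1(c).* In each strategy, mark one least covered target of nest 1. Since $k<2n$, some target is marked at most once. The strategies are fixed in advance, so we may reorder them to leave this target unmarked in the first $k-1$ rounds.

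Take $I$ uniform, $\alpha_I=r$, all other offsets equal to $\Delta$, and $g=\Delta'$. Target $I$ is deleted whenever it is unmarked. So $p\ge1/n$, and Lemma 5 gives $kmn\,e^{-\gamma\Delta'}\ge1/(4n)$. □

### 6.3 Lower bounds at the thresholds

Draw $\theta=(c_t,w_t)_t$ uniformly from the set $\Theta\subset\mathbb R^{2N}$ given by (3). Below, $B$ denotes a constant depending only on $\eta,n,k,\Delta$.

Each deletion rule below makes one of finitely many choices per round. For a fixed sequence $\sigma$ of choices, the *$\sigma$-run* makes those choices regardless of the utilities. It is defined for all $\theta\in\mathbb R^{2N}$. The probability of an event in the modified run is at most the sum over $\sigma$ of its probabilities in the $\sigma$-runs.

The uniform density on $\Theta$ is at most a constant times the standard Gaussian density. Up to a factor $B$, it therefore suffices to bound probabilities in a fixed $\sigma$-run with $\theta$ standard Gaussian. We may intersect any event with $\{\theta\in\Theta\}$.

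We use one standard fact. If adaptively chosen linear functionals of a standard Gaussian vector are revealed, its component orthogonal to them remains standard Gaussian. When using this fact, we condition on the learner's coins and on the uniform variables that generate the attacks.

**Lemma 6.** *If $k<2n$ and $0<g\le1$, the average success probability is at most $B(\epsilon+\sqrt g)+kmn\,e^{-\gamma g}$.*

*Proof.* In each round one target of nest 1 *leads*. A target of nest 1 is *open* if it has led fewer than two earlier rounds. The rule lets the best open target lead and deletes the other open targets.

Fix the sequence $\sigma$ of leaders. Reveal all parameters outside nest 1 at the start. When a target first leads, reveal its current utility. When it leads again, reveal both its parameters. Everything the learner sees is a function of the revealed values.

Since $k<2n$, some target leads at most once. Given $c_t+w_tz$, the slope $w_t$ has variance $1/(1+z^2)\ge1/2$. Success requires estimating this slope within $2\epsilon$, which has probability at most $3\epsilon$.

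An unfaithful run has two open targets $i,j$ whose utilities are within $g$ in some round. Fix the pair and the round.

If one of the two has never led, the difference of their utilities has conditional variance at least 1. The probability is then at most $g$.

Otherwise each has led once, at coverages $z_i$ and $z_j$. If either current coverage differs from its earlier value by at least $\sqrt g$, the difference has conditional variance at least $g/2$. This case contributes at most $2\sqrt g$. If neither does, then on $\Theta$ the event implies
$$|u_i(z_i)-u_j(z_j)|\le g+8\sqrt g\le9\sqrt g.$$
The later of these two values had conditional variance at least 1 when it was revealed. So this case contributes at most $9\sqrt g$.

Sum over pairs, rounds and $\sigma$, and apply Lemma 4. □

**Lemma 7.** *Let $\eta\ge1$ and $k(\eta-1)\le2N-2$. For every $g>0$, the average success probability is at most*
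$$B\big(\epsilon+g+g\sqrt m\big)+kmn\,e^{-\gamma g}.$$
*The term $g\sqrt m$ may be omitted if $\eta=1$ or if the strategies are fixed in advance.*

*Proof.* The rule retains one best target in each nest. In a $\sigma$-run, each round is a logit choice with rationality 1 among $\eta$ prescribed targets. It depends on $\theta$ only through $\eta-1$ utility differences.

Reveal these differences. At most $2N-2$ functionals are revealed, so their orthogonal complement has dimension at least 2. It contains a unit vector $e$ orthogonal to the direction that shifts all $c_t$ equally. Success implies $|\langle e,\hat\theta-\theta\rangle|\le\sqrt{5N}\,\epsilon$, where $\hat\theta$ lists the output coefficients. Since $\langle e,\theta\rangle$ is conditionally standard Gaussian, this has probability at most $\sqrt{5N}\,\epsilon$.

An unfaithful run has two targets $i,j$ of one nest whose utilities are within $g$ in some round $s$. We bound this probability by a score calculation like the one in the van Trees inequality [4].

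Fix the learner's coins and all parameters except $c=c_i$, leaving the attacks random. Let $Y$ list the attacks before round $s$, and let $Q_c(Y)$ be its probability in the $\sigma$-run. Put $f_Y(c)=\varphi(c)Q_c(Y)$, where $\varphi$ is the standard Gaussian density.

Given $Y$, the strategy $\mathbf x^s$ is determined, so the event confines $c$ to an interval of length $2g$. Since $f_Y$ vanishes at $\pm\infty$, we have $2\sup f_Y\le\int|f_Y'|$. The probability is therefore at most
$$g\sum_Y\int|f_Y'(c)|\,dc\ =\ g\,\mathbb E\big|-c+\partial_c\log Q_c(Y)\big|\ \le\ g\big(1+\sqrt{km}\big).$$
For the last step, each attack adds to $\partial_c\log Q_c(Y)$ the indicator that $i$ was attacked, minus its conditional probability. These are at most $km$ martingale differences bounded by 1.

If $\eta=1$, all these differences vanish. If the strategies are fixed in advance, the interval does not depend on $Y$. In both cases the probability is at most $g$.

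Sum over pairs, rounds and $\sigma$, and apply Lemma 4. □

*Completion of the proof of Theorem 2.* A valid learner has average success probability at least $1/2$. Take $\epsilon\le1/(8B)$.

For (a), use Lemma 6 with a constant $g$ such that $B\sqrt g\le1/8$. This gives $m\ge e^{\gamma g}/(4kn)$. The upper bound is Theorem 1(a).

The hypothesis of Lemma 7 holds if $k<k^*$, and also if $\eta=1$. For (d), apply it without the term $g\sqrt m$, taking $g=1/(8B)$. This again gives $m\ge e^{\gamma g}/(4kn)$. The upper bound on $m_k^{\rm fix}$ was proved in Section 6.1.

For the lower bound in (b), apply Lemma 7 with $g=3(\log\gamma)/\gamma$. If $m>\gamma^2$, there is nothing to prove. Otherwise $Bg+kmn\,e^{-\gamma g}\le Bg+kn/\gamma$, which is at most $1/8$ for large $\gamma$. Hence $Bg\sqrt m\ge1/4$, and $m=\Omega(\gamma^2/\log^2\gamma)$. □
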